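# The Time–Mistake Tradeoff in Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concept class of Littlestone dimension $d$, given as a table with $n$ entries, can be learned online with $d$ mistakes in time $n^{O(d)}$, or with $2^{O(d)}$ mistakes in polynomial time. We study the whole range between these running times. For every $1\le k\le d$, we give a learner that runs in time $n^{O(k)}$ and makes $2^{\widetilde O(\sqrt{d/k})}$ mistakes. In particular, polynomial time suffices to beat the exponential lower bounds that hold for ERM oracles.

We then prove a matching conditional lower bound. Under a quantitative hardness conjecture for noisy polynomial interpolation, every learner running in time $n^k$ makes $2^{\widetilde\Omega(\sqrt{d/k})}$ mistakes. Under the non-uniform Gap Exponential Time Hypothesis, we obtain the same statement with a fourth root. Either assumption rules out a polynomial-time learner with $\mathrm{poly}(d)$ mistakes, which answers a question of Manurangsi and Rubinstein.

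## 1 Introduction

In realizable online classification, a learner receives points of a domain $X$ one at a time. It predicts each label and then sees the true one. The labels come from an unknown member of a class $\mathcal H\subseteq\{0,1\}^X$. Littlestone [Lit88] showed that the optimal deterministic mistake bound is the dimension $d=\mathrm{Lit}(\mathcal H)$, attained by the Standard Optimal Algorithm (SOA). That algorithm is expensive even when $\mathcal H$ is written out as a table of $n=|\mathcal H||X|$ bits: its direct implementation takes time $n^{O(d)}$.

Assos, Attias, Dagan, Daskalakis and Fishelson [AADDF23] asked what can be guaranteed when SOA is replaced by something feasible. They gave a learner with $2^{O(d)}$ mistakes that needs only an ERM oracle. As a corollary, they obtained the first polynomial-time learner for tables whose mistake bound depends on $d$ alone. Kozachinskiy and Steifer [KS24] gave the explicit bound $O(256^d)$.

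Exponentially many mistakes are necessary in the oracle model [KS24, AHR25]. Those lower bounds work by hiding most of the class behind the oracle, so they do not tell us the cost of efficiency itself.

**Goal 1.** *Can a polynomial-time learner that sees the whole class make subexponentially many mistakes in $d$?*

On the negative side, the Littlestone dimension of a table is hard to compute and to approximate [FL98, MR17, Man22]. As Manurangsi and Rubinstein [MR17] point out, a learner might still predict well without estimating the dimension. They ask whether an efficient, approximately optimal learner exists. Computational lower bounds for succinctly described classes [Blu94, BKST25] do not settle this, since they concern learners with too little time to read the table.

**Goal 2.** *How many mistakes are unavoidable in time $n^k$, as a function of $d$ and $k$?*

Our answer to both questions is that the logarithm of the best mistake bound is $\sqrt{d/k}$, up to a factor $O(\log^{3/2}d)$. The upper bound is unconditional and the lower bound is conditional. Table 1 summarizes the results.

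| Result | Time per round | Mistakes | Assumption |
|---|---|---|---|
| SOA [Lit88] | $n^{O(d)}$ | $d$ | none |
| [AADDF23, KS24] | $n^{O(1)}$ | $2^{O(d)}$ | none |
| Theorem 3.1 | $n^{O(k)}$ | $(2d)^{O(\sqrt{d/k})}$ | none |
| Theorem 4.2 | $n^k$ | $2^{\Omega(\sqrt{d/(k+\log d)})}$ | Conjecture 4.1 |
| Theorem 4.3 | $n^k$ | $2^{\Omega((d/(k\log d))^{1/4})}$ | non-uniform Gap-ETH |

*Table 1. Upper bounds (first three rows) and lower bounds (last two), for $1\le k\le d$.*

For polynomial time, the answer is $2^{\widetilde\Theta(\sqrt d)}$. At the other end, even $\mathrm{poly}(d)$ mistakes require time $n^{\widetilde\Omega(d)}$, under either assumption.

The matching lower bound uses the noisy polynomial interpolation problem of Naor and Pinkas [NP99]. The quantitative form that we need is formulated here, and we do not know how to derive it from a worst-case hypothesis. Appendix B discusses known attacks and proves that low-degree tests fail. From a standard worst-case hypothesis we obtain only the fourth root.

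Several ingredients come from earlier work. Partitioning a class into pieces that are nearly unanimous at every point goes back to Malliaris and Shelah [MS14]. Our supported centers are close to the irreducible classes of [GGKM21], and we test for them by iterative reweighting [Cla95, BG95]. Appendix A uses fingerprints of partial assignments as in [KLM19], and dispersers as in [CCK+20].

## 2 Preliminaries

**Learners.** A learner receives the table, which may contain repeated rows and columns, and then the examples. Its time per round includes preprocessing. It may be randomized, in which case we count expected mistakes. The symbol $\log$ is base two, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log d$.

**Restrictions and dimension.** For a class $V$, let $V_{x\to b}=\{f\in V:f(x)=b\}$. For a set of points $U$ and a function $c$, let $V_{U\to c}$ consist of the members that agree with $c$ on $U$. The dimension $\mathrm{Lit}(V)$ is the largest depth of a complete binary decision tree in which every leaf is reached by a member of $V$. We set $\mathrm{Lit}(\emptyset)=-1$. An example $(x,y)$ *contradicts* $f$ if $f(x)\ne y$.

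**Fact 2.1.**

1. On any stream, SOA makes at most $\mathrm{Lit}(V)+1$ mistakes until all of $V$ is contradicted. Halving makes at most $\log|V|+1$.
2. If $\mathrm{Lit}(V)\le d$, then $V$ reaches at most $(\Delta+1)^d$ leaves of any decision tree of depth $\Delta$.
3. Suppose a deterministic learner reads at most $A$ bits of hints. If, on every realizable sequence, some hint string lets it make at most $M$ mistakes, then the class has dimension $O(M+A)$.

Part 1 is in [Lit88]. For part 2, a reached leaf is determined by the at most $d$ depths at which SOA errs along its path. For part 3, run Weighted Majority [LW94] over all hint strings.

## 3 The learner

**Theorem 3.1.** *For every integer $k\ge1$, there is a randomized learner with time $n^{O(k)}$ per round that makes*
$$(2d)^{O(\lceil\sqrt{d/k}\,\rceil)}$$
*expected mistakes on every class of dimension $d\ge1$. It does not need to know $d$.*

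The learner reduces its task to polynomially many subproblems of two kinds. In the first, the domain is smaller by a factor of about $n^{1/a}$. In the second, the dimension is smaller by $ka$. This is possible because time $n^{O(k)}$ allows a search of depth $ka$ on a sample of $n^{O(1/a)}$ points. The recursion has depth about $a+d/(ka)$, which is smallest at $a=\sqrt{d/k}$.

### 3.1 Algorithm

For now, assume that $d$ is known, that $k\le d$, and that $\log n\ge C_0d^3$ for a large absolute constant $C_0$. Set
$$a=\lceil\sqrt{d/k}\,\rceil,\qquad \ell=ka,\qquad R=(2n)^{1/a},\qquad \eta=\lceil(2d+2)(2^\ell+10)\ln n\rceil .$$
Then $a\le d$, $\ell\le2d$ and $d/\ell\le a$. Among the numbers of the form $2^{2^m}$, let

- $W_{\max}$ be the largest that is at most $R^{1/(2d)}$;
- $W_{\min}$ be the smallest that is at least $\mu:=\max\{(8\eta)^4,\ n^{1/(d2^{d+1})}\}$.

We have $\log\eta=O(d+\log\log n)$ and $2^d\ge2a$. The assumption on $n$ therefore gives $W_{\min}\le\mu^2\le R^{1/(2d)}$, so $W_{\min}\le W_{\max}$.

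We define a recursive procedure $\mathtt{Refute}(C,Y,j)$. Its input is a class $C$ of at most $n$ functions on a nonempty set $Y\subseteq X$, with $\mathrm{Lit}(C)\le j\le d$. It predicts on a stream of points of $Y$ with arbitrary labels, and it halts only if all of $C$ has been contradicted. The learner is $\mathtt{Refute}(\mathcal H,X,d)$, which never halts on a realizable stream.

**Sampled rank.** Each call draws independent lists $Y_1,\dots,Y_\ell$, each of $\lceil R^4\rceil$ uniform points of $Y$. Every nonempty $V\subseteq C$ has property $P_0$. It has property $P_i$ if, for some $x\in Y_i$, both $V_{x\to0}$ and $V_{x\to1}$ have $P_{i-1}$. These properties pass to supersets, so $P_i$ implies $P_{i-1}$.

Let $\mathrm{rk}(V)$ be the largest $i\le\ell$ for which $V$ has $P_i$, with $\mathrm{rk}(\emptyset)=-1$. Direct recursion computes it in time $R^{O(\ell)}\mathrm{poly}(n)=n^{O(k)}$. If $\mathrm{rk}(V)\ge r$, it also finds an *$r$-witness*: a subset of $V$ of size $2^r$ and dimension $r$.

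**Covers and weights.** A call maintains a list $\mathcal A$ of nonempty subsets of $C$, called *atoms*. Each atom has rank less than $\ell$, and their union contains every uncontradicted member of $C$. Given a parameter $W$, define
$$\nu(S)=\sum_{A\in\mathcal A:\ A\cap S\ne\emptyset}W^{\mathrm{rk}(A\cap S)}\qquad(S\subseteq C).$$
A point $x$ is *exceptional at $S$* if
$$\nu(S_{x\to0})+\nu(S_{x\to1})>(1+2/W)\,\nu(S).$$

**Supported functions.** A function $c$ on $Y'\subseteq Y$ is *$r$-supported by $S$* if $\mathrm{Lit}(S_{U\to c})\ge r$ for every $U\subseteq Y'$ with $|U|\le d+1$. Lemma 3.3 below gives a test that either certifies this or returns a set $N\subseteq Y'$ with $|N|\le\eta$ and $\mathrm{rk}(S_{N\to c})<r$.

**Algorithm 1: $\mathtt{Refute}(C,Y,j)$**

1. Let $\mathcal A$ consist of the singletons of $C$. Halt whenever $\mathcal A$ is empty.
2. For $W=W_{\max},\sqrt{W_{\max}},\dots,W_{\min}$, run $\mathtt{Pass}(W,\ell)$ a total of $32da$ times.
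3. Run $\mathtt{Pass}(W_{\min},0)$ a total of $12d+1$ times.

**Algorithm 2: $\mathtt{Pass}(W,r)$**

1. Grow a decision tree from the root $C$. Split a node $S$ on any $x\in Y$ that is not exceptional at $S$ and has $\min_b\nu(S_{x\to b})\ge W^{-1/2}\nu(S)$. Stop when no leaf can be split.
2. Let $E$ be the set of points that are exceptional at some leaf, and let $Y'=Y\setminus E$. By the stopping rule, every leaf $S$ has a *center* $c_S:Y'\to\{0,1\}$ with
$$\nu(S_{x\to1-c_S(x)})<W^{-1/2}\nu(S)\qquad\text{for all }x\in Y'.\tag{1}$$
3. Test whether each $c_S$ is $r$-supported by $S$. Let $C'$ be the class of certified centers. For an uncertified leaf, let $N_S$ be the set returned.
4. Predict using two subroutines in parallel.
   - Send examples in $E$ to $\mathtt{Refute}(C|_E,E,j)$, if $E\neq\emptyset$. If that call halts, halt the current call too.
   - Send examples in $Y'$ to $\mathtt{Refute}(C',Y',j-\ell)$ when $r=\ell$. When $r=0$, use SOA or Halving on $C'$, as specified in Section 3.2, until $C'$ is contradicted.
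5. When the second subroutine halts, abandon the first. For each certified leaf, let $N_S$ consist of one point at which $c_S$ was contradicted.
6. Replace $\mathcal A$ by the nonempty sets among
   - $A\cap S_{x\to1-c_S(x)}$, for all atoms $A$, leaves $S$ and points $x\in N_S$;
   - $S_{N_S\to c_S}$, for all uncertified leaves $S$.

### 3.2 Proof

A *cell* is either a singleton or a subset of $C$ defined by at most $R$ constraints $f(x)=b$. A point $x$ is *ambiguous* for $V$ if both $V_{x\to0}$ and $V_{x\to1}$ have rank $\mathrm{rk}(V)$. The true dimension admits no such points. The sampled rank admits few.

**Lemma 3.2.** *With probability at least $1-n^{-10}$, every nonempty cell of rank less than $\ell$ has at most $|Y|/R^2$ ambiguous points.*

*Proof.* Fix a cell $V$ and $1\le i\le\ell$. The set of points at which both restrictions of $V$ have $P_{i-1}$ depends only on $Y_1,\dots,Y_{i-1}$. If it has more than $|Y|/R^2$ points, then $Y_i$ misses it with probability at most $e^{-R^2}$. When $\mathrm{rk}(V)=i-1$, this is the set of ambiguous points, and $Y_i$ does miss it.

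Singletons have no ambiguous points, and there are at most $(2n+1)^R$ other cells. Since $R\ge(8\eta)^4$, the failure probability is at most $\ell(2n+1)^Re^{-R^2}\le n^{-10}$. ∎

**Lemma 3.3.** *Given $S$, a function $c$ on $Y'$, and $r\le\ell$, an $n^{O(k)}$-time test either certifies $c$ or returns $N\subseteq Y'$ with $|N|\le\eta$ and $\mathrm{rk}(S_{N\to c})<r$. If $c$ is not $r$-supported by $S$, it is certified with probability at most $n^{-9}$.*

*Proof.* Give every point of $Y'$ weight one. Repeat the following $J=\lceil6(d+1)\ln n\rceil$ times. Sample $\eta$ points in proportion to their weights, and call the resulting set $N$. If $\mathrm{rk}(S_{N\to c})<r$, return $N$. Otherwise, find an $r$-witness in $S_{N\to c}$, and double the weight of each point where some member of the witness disagrees with $c$. If all repetitions finish, certify $c$.

There are at most $n^{2^\ell}$ possible witnesses, and the doubled set is disjoint from $N$. In one repetition, the probability that it carries more than a $1/(2d+2)$ fraction of the weight is thus at most $n^{2^\ell}e^{-\eta/(2d+2)}\le n^{-10}$. If this never happens, the final total weight is at most $ne^{J/(2d+2)}$.

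Suppose $\mathrm{Lit}(S_{U\to c})<r$ for some $U$ with $|U|\le d+1$. Every repetition then doubles a point of $U$. Some point ends with weight at least $2^{J/(d+1)}>ne^{J/(2d+2)}$, a contradiction. ∎

In the next two lemmas and the mistake analysis, we assume that neither Lemma 3.2 nor Lemma 3.3 fails.

**Lemma 3.4.** *If $j<r$, then $C'$ is empty. Otherwise, $\mathrm{Lit}(C')\le j-r$.*

*Proof.* A certified center shows that $\mathrm{Lit}(C)\ge r$, which proves the first claim. Suppose $C'$ reaches every leaf of a complete tree of depth $j-r+1\le d+1$. Each path agrees with a supported center, so the members of $C$ that follow it have dimension at least $r$. Attaching a tree of depth $r$ to each leaf gives $\mathrm{Lit}(C)\ge j+1$, a contradiction. ∎

Step 2 of Algorithm 1 uses at most $d+2$ values of $W$. Hence a call makes at most $\Pi:=110d^3$ passes.

**Lemma 3.5.** *Suppose $0<\nu(C)\le W^{8da}$ at the start of a pass, and that the same bound held for all earlier passes of the call. Then the tree has at most $W^d$ leaves, and $|E|\le|Y|/R$. If the pass finishes, it produces a valid list of atoms, whose total weight satisfies*
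$$\nu_{\rm new}(C)\le W^{-1/4}\nu(C)+\mathbb 1[r=\ell]\,W^{3d-1}.\tag{2}$$

*Proof.* A child of $S$ has weight at most
$$(1+2/W-W^{-1/2})\,\nu(S)\le(1-W^{-1/2}/2)\,\nu(S).$$
Every node has positive weight, and hence weight at least one. Since $\nu(C)\le R^{4a}=(2n)^4$, the depth is at most $8\sqrt W\ln(2n)\le W-1$. By Fact 2.1 there are at most $W^d$ leaves. No split is exceptional, so
$$\sum_{\text{leaves }S}\nu(S)\le(1+2/W)^W\nu(C)\le e^2\nu(C).\tag{3}$$

Each pass adds at most $W+\eta\le2W_{\max}$ constraints to the description of an atom, and $2W_{\max}(\Pi+1)\le R$. Thus every nonempty $A\cap S$ is a cell, and its rank is less than $\ell$.

Consider an atom that contributes $\omega$ to $\nu(S)$. Its contribution to $\nu(S_{x\to0})+\nu(S_{x\to1})$ is at most $2\omega$. If $x$ is not ambiguous for $A\cap S$, it is at most $(1+1/W)\omega$. So an exceptional point is ambiguous for atoms that contribute more than $\nu(S)/W$ in total. By Lemma 3.2 and Markov's inequality, a leaf has at most $W|Y|/R^2$ exceptional points. Therefore $|E|\le W^{d+1}|Y|/R^2\le|Y|/R$.

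The new atoms have rank less than $\ell$. An uncontradicted $f\in C$ lies in some old atom and some leaf $S$. If $S$ is certified, then $f$ disagrees with $c_S$ at the point of $N_S$. Otherwise, $f$ either disagrees with $c_S$ somewhere on $N_S$ or lies in $S_{N_S\to c_S}$. In each case, $f$ is covered.

By (1), the new atoms of the first kind inside $S$ weigh at most $\eta W^{-1/2}\nu(S)$ in total. The atom of the second kind weighs at most $W^{\ell-1}$, and is absent when $r=0$. Now (2) follows from (3), $e^2\eta\le W^{1/4}$ and $\ell\le2d$. ∎

**Progress.** Initially $\nu(C)\le n\le W_{\max}^{4da}$. For a fixed $W$, inequality (2) preserves the bound $\nu(C)\le W^{8da}$. After $32da$ passes it gives
$$\nu(C)\le1+2W^{3d-1}\le W^{3d}.$$
At that point there are at most $W^{3d}$ atoms. Under the next parameter $W'=\sqrt W$, they weigh at most $(W')^{6d+\ell}\le(W')^{8d}$. Lemma 3.5 therefore applies throughout. The last $12d+1$ passes bring the weight below one, so the call halts if it completes them.

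**The last passes.** When $r=0$, the class $C'$ has dimension at most $d$ and size at most $W_{\min}^d\le\mu^{2d}$. There are two cases.

- Suppose $\mu=n^{1/(d2^{d+1})}$. Then $C'$ has at most $n^2$ subsets of size at most $2^d$, and dynamic programming computes their dimensions in polynomial time. The dimension of any subclass is attained on such a subset. We can thus run SOA, with at most $d+1$ mistakes.
- Otherwise $\mu=(8\eta)^4>n^{1/(d2^{d+1})}$. This forces $\log\log n=O(d)$, so $|C'|=2^{O(d^2)}$. We run Halving, with $O(d^2)$ mistakes.

**Mistakes.** Let $M(j,i)$ be the largest number of mistakes of a call with dimension parameter $j$ and $|Y|<R^i$. Set it to zero if $j<0$ or $i=0$, since the class or the domain is then empty. Lemmas 3.4 and 3.5 give
$$M(j,i)\le\Pi\,\big(M(j,i-1)+M(j-\ell,i)+O(d^2)\big).$$
Starting from $(d,a)$, the recursion has depth at most $a+\lfloor d/\ell\rfloor+1\le2a+1$. Hence $M(d,a)=(2d)^{O(a)}$.

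The total number of calls is at most $(2\Pi+1)^{2a+2}\le n$, and each performs at most $n^2$ tests. The time per round is therefore $n^{O(k)}$. Every call and test uses fresh randomness, so the probability of any failure is at most $1/n$.

**Removing the assumptions.** Try the guesses $d'=1,2,\dots$ in order, replacing $k$ by $\min(k,d')$. Abandon a guess if the procedure stops, or exceeds its time or mistake bound. At the first guess with $\log n<C_0d'^3$, switch to Halving permanently.

The guesses up to $d$ cost $(2d)^{O(\lceil\sqrt{d/k}\rceil)}$ mistakes in total, including Halving if it is reached. The learner goes beyond the guess $d$ with probability at most $1/n$, and the mistake bounds of all guesses sum to $O(n)$. This proves Theorem 3.1. ∎

## 4 Lower bounds

Fix positive integers $D,b$, a constant $\alpha$, and a prime $p\equiv1\pmod D$. Let $K$ be a random set of $\lceil p^\alpha\rceil$ nonzero $D$-th powers in $\mathbb F_p$, and let $Z=\{z:z^D\in K\}$.

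A *null instance* is a set $\Lambda\subseteq Z\times\mathbb F_p$ containing each pair independently with probability $p^{-1/2}$. Each evaluation point thus has a list of about $\sqrt p$ values. A *planted instance* is a null instance together with the graph $\{(z,P(z)):z\in Z\}$ of a uniformly random polynomial $P$ of degree less than $b$.

Exhaustive search distinguishes the two in time $p^{b+O(1)}$. We conjecture that this exponent is optimal up to a constant factor.

**Conjecture 4.1 (Noisy polynomial interpolation).** *There is $\alpha\in(0,1/4)$ such that, for all fixed $D$ and $b$, circuits of size $p^{\alpha b}$ that are given $K$ and $\Lambda$ distinguish planted from null instances with advantage $o(1)$ as $p\to\infty$.*

**Theorem 4.2.** *Assume Conjecture 4.1. There is $c>0$ such that the following holds for all integers $d\ge2$ and $k\ge1$. Every learner with time $O(n^k)$ per round on classes of dimension at most $d$ makes at least*
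$$\tfrac16\,2^{c\sqrt{d/(k+\log d)}}$$
*expected mistakes on some such class and some realizable sequence. The constant in the running time may depend arbitrarily on $d$ and $k$.*

The non-uniform version of Gap-ETH [Din16, MRa17] states that there is $\gamma>0$ with the following property. For infinitely many $N$, no circuit of size $2^{\gamma N}$ distinguishes satisfiable 3CNF formulas with $N$ clauses from those in which at most $(1-\gamma)N$ clauses can be satisfied.

**Theorem 4.3.** *Under non-uniform Gap-ETH, the conclusion of Theorem 4.2 holds with exponent $c\,(d/(k\log d))^{1/4}$.*

We prove Theorem 4.2 here and Theorem 4.3 in Appendix A. Both bounds are trivial when the exponent is at most one, because a single random label forces half a mistake.

We arrange $2^s$ random labels at the leaves of a binary tree, and guard each subtree with an interpolation instance. An instance is planted only if everything before its subtree agrees with the target. An efficient learner cannot tell which instances are planted, so it cannot predict the next label. The dimension is nevertheless small. Once a hypothesis departs from the target, its remaining labels lie in at most $s$ subtrees whose guards are null. Each of these contributes only $\widetilde O(ks)$ to the dimension, regardless of what it contains.

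### 4.1 The construction

**Parameters.** Fix $s\ge1$. Let $D=C_1ks$, where $C_1\ge100$ is a large integer depending only on $\alpha$. Let $B=\lceil4(D+1)/\alpha\rceil$. These parameters stay fixed while $h\to\infty$ through multiples of $B^s$.

For $1\le j\le s$, set $g_j=B^{s+1-j}$ and choose a prime
$$p_j\equiv1\pmod D,\qquad 2^{h/g_j}\le p_j\le2^{h/g_j+1}.$$
Then $2^h\le p_j^{g_j}\le2^{2h}$. All instances at height $j$ use the prime $p_j$, the degree bound $Dg_j$, and one common random set $K_j$. We omit the subscript when the height is clear.

**Strings and keys.** Take a complete binary tree of height $s$, and list its nodes in post-order. A *string* assigns a bit to each leaf and a vector $v_u\in\mathbb F_{p_j}^D$ to each node $u$ of height $j\ge1$. Its *prefix at $u$* consists of the symbols that come before the subtree of $u$.

Let $\Sigma_j$ be the set of strings on a subtree of height $j$. By induction,
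$$|\Sigma_{j-1}|^2\le p_j^\alpha\qquad\text{and}\qquad|\Sigma_j|\le p_j^{D+1}.$$
The first inequality holds for $j=1$ when $h$ is large. For $j\ge2$, it follows from $p_{j-1}\le p_j^{2/B}$. In particular, $|\Sigma_s|\le2^h$.

Fix an injection of $\Sigma_{j-1}^2$ into $K_j$. The *key* $w_u$ of a string at $u$ is the image of its symbols strictly below $u$. Knowing the key is the same as knowing all these symbols.

**Instances and the target.** For every internal node $u$ and every possible prefix $\pi$ at $u$, draw an independent null instance $\Lambda[u,\pi]$. Also draw a uniform polynomial of degree less than $Dg$, written as
$$P_u(z)=\sum_{i=0}^{D-1}z^iP_{u,i}(z^D),\qquad\deg P_{u,i}<g.$$
The target string $\rho^*$ has independent uniform bits $y_t$ at the leaves. Going up the tree, its symbol at $u$ is $v_u=(P_{u,i}(w_u))_{i<D}$. Let $\pi_u^*$ be its prefix at $u$. We *plant at $u$* by adding the graph of $P_u$ to $\Lambda[u,\pi_u^*]$, and we do this at every internal node.

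**Rows.** A vector $v$ is *admissible at $w$ for $\Lambda$* if $(z,\sum_iv_iz^i)\in\Lambda$ for all $D$ roots $z$ of $z^D=w$. A string is a row of the table if, at every internal node $u$, its vector $v_u$ is admissible at $w_u$ for $\Lambda[u,\pi]$, where $\pi$ is its own prefix at $u$. The target is a row.

**Columns.** A *test* is a pair $(q,Q)$, where $q$ is a vector of $D$ polynomials of degree less than $g$, and $Q$ is a polynomial of degree less than $2g$. A string *passes* the test at $u$ if
$$\langle q(w_u),v_u\rangle=Q(w_u).$$
For every leaf $t$ and every possible prefix $\pi$ at $t$, create $2^{5sh}$ columns. Each has an independent uniform test for every proper ancestor of $t$. A row has value $1$ in the column exactly when its prefix at $t$ is $\pi$, its bit at $t$ is $1$, and it passes all $s$ tests. We say that the column goes *through* $t$ and its ancestors. There are at most $2^{7sh}$ columns, so $n\le2^{8sh}$.

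**Examples.** For each leaf $t$, from left to right, the adversary presents the first column $x_t$ with prefix $\pi_t^*$ whose tests satisfy $Q=\sum_iq_iP_{u,i}$ at every ancestor $u$. Each candidate has this property with probability at least $2^{-4sh}$. All the $x_t$ therefore exist with probability $1-o(1)$. When one does not, take the first column with that prefix. If they all exist, the target passes their tests, and so $\rho^*(x_t)=y_t$.

### 4.2 The dimension is small

**Lemma 4.4.** *With probability $1-o(1)$, the following holds for every unplanted instance at a node $u$ and every $2D$ distinct columns through $u$. At most $2Dg$ keys have an admissible vector that passes the $2D$ tests at $u$.*

*Proof.* We prove this for all instances as they are before planting.

We first show that any $2D$ of the vectors $q$ have rank greater than $3D/4$ over the field $\mathbb F_p(w)$. A subspace of dimension at most $3D/4$ projects injectively onto that many coordinates. It therefore contains a random $q$ with probability at most $p^{-gD/4}\le2^{-hD/4}$.

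If $2D$ vectors have rank at most $3D/4$, at least $D$ of them lie in the span of their predecessors. This has probability at most $2^{2D}2^{-hD^2/4}$. There are $s$ heights and at most $2^{14shD}$ tuples of columns. Since $D\ge100s$, the union bound tends to zero.

Now fix the columns, a tuple of them, and an instance. The matrix of vectors $q$ has a nonzero minor of order greater than $3D/4$, whose degree is less than $Dg$. At a key that is not a root of this minor, at most $p^{D/4}$ vectors pass the tests. Each is admissible with probability $p^{-D/2}$. So the key has an admissible passing vector with probability at most $p^{-D/4}$, independently of the other keys.

The probability that this happens at $Dg$ such keys is at most
$$(p^{1-D/4})^{Dg}\le2^{-hD^2/5}.$$
There are at most $2^{15shD}$ pairs of a tuple and an instance, so this union bound also tends to zero. ∎

**Lemma 4.5.** *If the conclusion of Lemma 4.4 holds, the table has dimension $O(sD+s^2\log D)$.*

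*Proof.* We describe a learner with hints and apply Fact 2.1. This learner knows the entire construction, including $\rho^*$.

Let $\rho$ be the row to be learned. The first $s+2$ hint bits say that $\rho=\rho^*$, or else name the first node $\tau$ at which the two strings differ. Assume the second case.

Call the right siblings of $\tau$ and of its ancestors the *side nodes*. There are at most $s$ of them, and their subtrees contain all leaves after $\tau$. At an internal side node, the prefix of $\rho$ differs from that of $\rho^*$, so the relevant instance is unplanted. The *main nodes* are $\tau$, its ancestors and the side nodes.

The learner maintains the set $V$ of rows that agree with its hints and with the examples on which it erred. It predicts $1$ only if all of $V$ does. Since $\rho\in V$, its mistakes are distinct columns on which $\rho$ has value $1$. It asks for two further kinds of hints.

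- After $2D$ mistakes through an internal side node $u$, it asks for $w_u$. The prefix at $u$ is known by then. By Lemma 4.4 there are at most $2Dg$ candidates.
- At each internal main node $u$, it records the tests of its mistakes as vectors $(q,-Q)\in\mathbb F_p[w]^{D+1}$. While $w_u$ is unrevealed, it tracks their rank over $\mathbb F_p(w)$. When the rank rises, it chooses a basis among them and a nonzero maximal minor $\delta_u$ of that basis. It asks whether $\delta_u(w_u)=0$. If so, it asks which of the fewer than $4Dg$ roots is $w_u$.

Once $w_u$ is revealed, the learner instead tracks the rank over $\mathbb F_p$ of the recorded tests evaluated at $w_u$. Each main node uses $O(D+\log(DB^s))=O(D+s\log D)$ hint bits.

We claim that every mistake either is among the first $2D$ through some side node, or raises a tracked rank. This gives $O(sD)$ mistakes and proves the lemma.

Consider a column at a leaf $t$, on which $\rho$ has value $1$, that does neither. All rows of $V$ agree with $\rho$ on the prefix and bit at $t$, and on the subtree of every non-main ancestor of $t$:

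- If $t$ precedes or equals $\tau$, this follows from the first hint.
- Otherwise, $t$ is in the subtree of a side node $u$. An earlier mistake fixed the prefix at $u$. If $u$ is a leaf, that mistake also fixed its bit. If $u$ is internal, its revealed key fixes everything below it.

It remains to check the test at each main ancestor $u$ of $t$. If $w_u$ is revealed, the evaluated test is a linear combination of tests passed by all of $V$. If not, Cramer's rule writes $\delta_u\cdot(q,-Q)$ as a polynomial combination of recorded tests, taking $\delta_u=1$ at rank zero. Every row of $V$ has a key at which $\delta_u\ne0$, so it passes again.

Thus all of $V$ has value $1$ in this column, and the learner does not err. ∎

### 4.3 The labels are unpredictable

Run the given learner with a clock, so that it stops within its time bound on every input.

**Lemma 4.6.** *For each leaf $t$, the learner predicts $y_t$ correctly with probability at most $1/2+o(1)$.*

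*Proof.* Let $u_1,\dots,u_m$ be the internal nodes whose subtrees begin after $t$, listed in pre-order. In experiment $i$, we plant at all internal nodes except $u_{i+1},\dots,u_m$, and run the learner up to its prediction on $x_t$. Experiment $m$ is the real one.

In experiment $0$, the table and the points presented so far depend on the leaf bits only through those before $t$. The prediction is then independent of $y_t$, and is correct with probability $1/2$.

Experiments $i-1$ and $i$ differ only in whether $\Lambda[u_i,\pi^*_{u_i}]$ is planted. The polynomial $P_{u_i}$ is used nowhere else in them. Indeed, it affects only the examples at leaves after $t$, and the prefixes at nodes that begin after $u_i$ ends. Neither experiment plants at those nodes.

Let $j$ be the height of $u_i$. Given a challenge $(K,\Lambda)$, we can use $K$ as $K_j$, put $\Lambda$ in this position, sample everything else, and check the learner's prediction. After fixing the random choices, this is a circuit of size $2^{O(ksh)}$. For large enough $C_1$, its size is at most
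$$2^{\alpha Dh}\le p_j^{\alpha Dg_j}.$$
By Conjecture 4.1, consecutive experiments have success probabilities within $o(1)$ of each other. Their number is at most $2^s$, which does not depend on $h$. ∎

**Proof of Theorem 4.2.** By Lemma 4.6, the expected number of mistakes is at least $2^s(1/2-o(1))$. With probability $1-o(1)$, the sequence is realizable and the dimension is
$$O(sD+s^2\log D)=O\big(s^2(k+\log s)\big).$$
Some outcome of the construction therefore has both properties and forces at least $2^s/3$ expected mistakes. Take $s=\lfloor c\sqrt{d/(k+\log d)}\rfloor$ with $c$ sufficiently small. ∎

## Appendix A. The lower bound under Gap-ETH

We keep the tree, prefixes and hybrid argument of Section 4, and replace interpolation instances by formulas. Fix $s$, and let $D=C_2ks$ for a large integer $C_2$ depending on $\gamma$. The number of clauses $N$ tends to infinity.

**Hard distributions.** Let $\varepsilon=2^{-s-3}$. For infinitely many $N$, there are distributions $\mathcal Y$ and $\mathcal N$ on the yes- and no-formulas of Gap-ETH such that every circuit $\Gamma$ of size $2^{\gamma N/2}$ satisfies
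$$\Pr[\Gamma(\mathcal Y)=1]-\Pr[\Gamma(\mathcal N)=1]\le\varepsilon.$$
Otherwise, the minimax theorem gives a distribution on circuits whose acceptance probabilities separate every yes-formula from every no-formula by $\varepsilon$. A threshold of $\mathrm{poly}(N)/\varepsilon^2$ sampled circuits would then decide the gap problem.

**Groups of clauses.** Set $b=\lceil4s/\gamma\rceil$, $G=bD$ and $D'=\lceil4D/\gamma\rceil$. Divide the clauses of each formula into $G$ groups of size at most $2N/G$.

Give each leaf $t$ a set $I_t$ of at most $b$ groups, such that any $D'$ leaves together miss fewer than $\gamma G/2$ groups. Such sets exist. If each consists of $b$ independent uniform choices, the failure probability is at most $2^G2^{sD'}e^{-\gamma bD'/2}<1$.

**The table.** Let $\beta=\lfloor N/(D(4G^2)^{s+1})\rfloor$. At height $j$, use the binary field whose elements have $\beta(4G^2)^j$ bits. The symbol $v_u$ has one field element for each unordered pair $\{i,i'\}$ of groups, including $i=i'$.

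By induction, a string of height $j$ has at most $2G^2\beta(4G^2)^j$ bits. The symbols strictly below $u$ therefore fit in one field element, which is the key $w_u$. All strings are rows, and there are at most $2^{N/D}$ of them.

Each internal node $u$ and prefix $\pi$ receives an independent formula from $\mathcal N$. Let $\sigma$ be an assignment to the variables of group $i$. Restrict it to the variables shared with group $i'$, and cut the result into $\beta$-bit pieces. Let $f_{\sigma,i'}$ be the polynomial with these pieces as coefficients. Its degree is less than $L=\lceil3N/\beta\rceil$, and $\log L=O(s\log(2ks))$.

A column specifies a leaf $t$ and a prefix at $t$. The prefix selects a formula at each ancestor $u$. For every such $u$ and every $i\in I_t$, the column also specifies an assignment $\sigma_{u,i}$ satisfying group $i$ of that formula. A row has value $1$ if it has this prefix, has bit $1$ at $t$, and satisfies
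$$f_{\sigma_{u,i},i'}(w_u)=v_{u,\{i,i'\}}\qquad\text{for all }u,\ i\in I_t\text{ and }i'.$$
The table has size at most $2^{9sN/D}$.

To plant at $u$, replace the formula at the target's prefix by a sample from $\mathcal Y$, and fix a satisfying assignment for it. Its restrictions define the target's symbol $v_u$ and the assignments in the columns $x_t$. The target has random leaf bits $y_t$, and again $\rho^*(x_t)=y_t$.

The proof of Lemma 4.6 applies with the satisfying assignments in place of the $P_u$. All other formulas and assignments are hardwired into the circuit, whose size is $2^{O(ksN/D)}\le2^{\gamma N/2}$. Each hybrid step loses at most $\varepsilon$. The learner thus makes at least $\frac38\,2^s$ expected mistakes.

**The dimension.** Define $\rho$, $\tau$, $V$, the main and side nodes, and the prediction rule as in Lemma 4.5.

A *conflict at $u$* is a pair of assignments at $u$, taken from mistakes, that disagree on a shared variable. A conflict makes $w_u$ a root of a known nonzero polynomial of degree less than $L$.

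A node is *settled* if it precedes $\tau$, or lies strictly below a node whose key has been revealed. All of $V$ agrees with $\rho$ on the subtree of a settled node. When an unsettled node has its first conflict, a hint of $\lceil\log L\rceil$ bits reveals its key.

Call a mistake *early* if it goes through a side node that had no conflict before it. The mistakes through an internal side node involve fewer than $D'$ leaves as long as there is no conflict there. Otherwise, their assignments would combine to satisfy more than $(1-\gamma)N$ clauses of a no-formula. Early mistakes therefore involve at most $sD'$ leaves in total.

Every mistake through an unsettled non-main node is early. It follows that at most $2s+1+s^2D'$ keys are revealed.

We claim that every mistake does at least one of the following:

1. It is early, and is the first mistake at its leaf.
2. It reveals a key.
3. It contains the first assignment to some group at some main node.

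Suppose a mistake at a leaf $t$ does none of these. Then $t$ is settled, equals $\tau$, or is the leaf of an earlier mistake. In each case, all of $V$ has the required prefix and bit. All of $V$ also passes the checks at settled ancestors.

At an unsettled ancestor $u$, each $\sigma_{u,i}$ has a counterpart $\sigma'$ for the same group in an earlier mistake. This follows from the failure of item 3 if $u$ is main, and of item 1 otherwise. If $\sigma_{u,i}=\sigma'$, all of $V$ passes its checks. If they differ, there is a conflict at $u$, and the failure of item 2 means that $w_u$ was already revealed. The checks of $\sigma'$ then fix every coordinate $v_{u,\{i,i'\}}$ on $V$, so all of $V$ passes again. The learner would have predicted correctly, which proves the claim.

There are thus $O(s^2D'+sG)$ mistakes and $O(s^2D'\log L)$ hint bits. By Fact 2.1, the dimension is $O(ks^4\log(2ks))$. Taking $s=\lfloor c\,(d/(k\log d))^{1/4}\rfloor$ proves Theorem 4.3. ∎

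## Appendix B. Evidence for Conjecture 4.1

Guruswami–Sudan decoding [GS99] needs the number of evaluation points to exceed roughly the degree times the list size. In our instances, there are polynomially fewer evaluation points than elements in one list. Bleichenbacher and Nguyen [BN00] give a lattice attack aimed at short lists over a comparatively huge field, whereas our lists have size about $\sqrt p$. Their meet-in-the-middle attack improves only the constant in the exponent $\Theta(b)$.

We also have an unconditional bound for low-degree tests, in the sense of [Hop18].

**Proposition B.1.** *Fix $Z$. Let $F$ be a real polynomial of degree at most $b$ in the indicators $\mathbb 1[(z,y)\in\Lambda]$, with mean $0$ and variance $1$ under the null distribution. Its mean under the planted distribution is $o(1)$.*

*Proof.* Let $\theta=p^{-1/2}$. For $T\subseteq Z\times\mathbb F_p$, let $\chi_T$ be the product of the standardized indicators of the pairs in $T$. These functions are orthonormal under the null distribution. The planted mean of $\chi_T$ is
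$$\Pr[T\subseteq\mathrm{graph}(P)]\cdot\big((1-\theta)/\theta\big)^{|T|/2}.$$
Any $b$ values of $P$ are independent and uniform, so the probability is at most $p^{-|T|}$ when $|T|\le b$. By Cauchy–Schwarz, the squared planted mean of $F$ is at most
$$\sum_{i=1}^b(|Z|p)^i\,p^{-2i}\,\theta^{-i}=\sum_{i=1}^b\big(|Z|/\sqrt p\big)^i=o(1).\qquad∎$$
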